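# The worst-case exponent of segment-wise branching in prescriptive contagion analytics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Branch-and-price allocates shared resources across $n$ contagion systems, or segments, by solving one dynamic program per segment and branching on one segment at a time. This paper determines how small the best rule of that kind can make the tree. We consider $S$ epochs, finite decision sets, linear coupling within each epoch, no auxiliary variables, and at most $W$ states per segment and epoch, where a state records accrued cost. We prove three results. (i) The tri-partite branching of Jacquillat, Li, Ramé and Wang can need $2^{S-2}$ leaves to prove optimality with two segments and $W=S$. (ii) When each epoch's coupling is convexified, branching on states needs at most $(2W^{n-1})^{\lceil\log_2S\rceil}$ leaves. (iii) Once $W$ exceeds a fixed power of $nS$, no segment-wise rule improves this worst-case bound by more than a factor $((nS)^{O(n)}\ln W)^{\lceil\log_2S\rceil}$. The hard instances are susceptible-infected models with time-varying contact rates and randomly chosen coupling. For fixed $n$ and $S$ and convexified coupling, the worst-case exponent of $W$ is therefore exactly $(n-1)\lceil\log_2S\rceil$. Under the same relaxation, disjunctions on the joint state of all segments need only $SW^{2n}$ leaves and keep pricing separable.

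## 1. Introduction

A planner who distributes vaccines, promotions or emergency vehicles faces several dynamical systems that interact only through shared resources. Jacquillat et al. (2023) exploit this structure with a branch-and-price algorithm. A master problem selects one plan per segment, dynamic programs generate the plans, and a tri-partite disjunction on the allocation decisions restores integrality. They prove finite convergence and report strong computational results.

Decomposition replaces one dynamic program with $W^n$ states per epoch by $n$ programs with $W$ states each. The work of coordinating these programs moves into the tree. Finite convergence does not say how much work this is, or how much a better disjunction could save.

This paper answers both questions in the worst case. We allow any rule that splits the plans of one segment at a time, by any criterion and with unlimited computation.

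**Contributions and outline.** Section 3 defines the model: finite decision sets, linear coupling within each epoch, and no auxiliary variables. The width $W$ counts states together with accrued cost. Let $\mathcal T(n,S,W)$ be the worst-case number of leaves in the smallest segment-wise tree, when each epoch's coupling is convexified. For $n,S\ge2$ and $W\ge(nS)^{402}$, we prove
$$
\left(\frac{W^{n-1}}{(nS)^{72n}\ln W}\right)^{\lceil\log_2S\rceil}\le\ \mathcal T(n,S,W)\ \le\ \left(2W^{n-1}\right)^{\lceil\log_2S\rceil}.
$$
The constants are not optimized. The analysis separates three kinds of branching.

1. *Branching on decisions.* Tri-partite branching can need exponentially many leaves on a two-region instance that state branching solves with linearly many (Proposition 1).
2. *Branching on one segment.* Bisecting the horizon and branching on states attains the optimal exponent (Proposition 2 and Theorem 2). Superpolynomial trees remain unavoidable with two regions, one unit of resource per epoch, and polynomial width (Corollary 1).
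3. *Branching on joint states.* Master rows that involve all segments give at most $SW^{2n}$ leaves under convexified coupling (Proposition 3). The logarithm in the exponent thus comes from branching on segments separately.

The lower bound is the main contribution. Its instances are artificial, with time-varying contact rates, up to $W^2$ decisions per epoch, and random coupling rows. They limit worst-case guarantees and do not predict performance on calibrated data.

## 2. Literature review

**Branch-and-price.** Branching rules are commonly designed to preserve the pricing problem (Barnhart et al. 1998). Branching on quantities carried by a dynamic program appears in vehicle routing (Gélinas et al. 1995). Non-linear dynamics motivate both the tri-partite rule of Jacquillat et al. (2023) and the variance-based rule of Boussioux et al. (2026).

Lower bounds on branch-and-bound trees begin with Jeroslow (1974) and now cover general disjunctions (Dey et al. 2021, Gläser and Pfetsch 2023). Dey and Shah (2021) obtain an exponential bound for lot-sizing, which dynamic programming solves efficiently. For branch-and-price, Dey et al. (2026) prove a quasi-polynomial average-case upper bound on two-stage packing programs. Our bounds are worst-case and are measured against the size of the pricing problems.

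**Communication complexity.** A segment-wise tree is a protocol in which each player holds one plan. This view of tree-like proofs goes back to Impagliazzo et al. (1994). Beame and Whitmeyer (2025) use a multiparty version. Our upper bound uses the bisection of Savitch (1970). Our hard problem is a multiparty variant of the fork game of Grigni and Sipser (1995), which is related to the connectivity game of Karchmer and Wigderson (1990). Those papers give two-player bounds that are tight up to a constant in the exponent. Johannsen (1998) extends the connectivity bound to tree-like cutting planes.

The closest tools are lifting theorems. Chattopadhyay et al. (2019) treat random two-player gadgets, with a constant-factor loss in the exponent. The rank method of de Rezende et al. (2020) can be sharper, and we claim no novelty for the two-player communication problem. However, grouping the segments into two teams cannot give an exponent above $\lfloor n/2\rfloor\lceil\log_2S\rceil$, since the smaller team can announce its states at each bisection.

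We obtain the full factor $n-1$, for leaves pruned by linear programs. To our knowledge this is new. We borrow the density-restoring decomposition of Göös et al. (2016, 2017) and Kothari et al. (2017), and the union bound for random functions of Chor and Goldreich (1988). The additional step is Lemma 2(b), which uses independent gadgets at different epochs to avoid any loss in the exponent.

## 3. Branch-and-price trees: definition and formulation

### 3.1. Model formulation

Throughout, $n,S\ge2$, $[k]=\{1,\dots,k\}$ and $d=\lceil\log_2S\rceil$.

At epoch $s\in[S]$, segment $i\in[n]$ takes a decision $x_{is}$ from a set $\mathcal F_{is}$ of at most $D$ vectors. Until the next epoch it follows $dM_i/dt=f_i(t,M_i,x_{is})$. A *plan* is a sequence of $S$ decisions. Its cost is the sum of a running cost, a terminal cost and decision costs.

At each epoch, linear rows couple the $n$ decisions. Let $\mathcal A_s$ be the set of joint decisions that satisfy them, and assume it is nonempty. The problem is to select one plan per segment, with joint decisions in $\mathcal A_1,\dots,\mathcal A_S$, at minimum total cost OPT.

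This is Problem $(\mathcal P)$ of Jacquillat et al. (2023) without the auxiliary variables, which only one of their four applications uses. As in their vaccine model, the dynamics may depend on time.

The *state* of a segment at an epoch consists of $M_i$ and the cost accrued so far. The *width* is the largest number of states of one segment at one epoch. With terminal costs only, it is the size of the largest layer of the pricing problem.

Our upper bounds use only two facts. A state and a decision determine the next state, and the state and decision at epoch $S$ determine the plan's cost. They therefore also apply to a clustered dynamic program with terminal costs, with $W$ counting clusters.

### 3.2. Relaxations and trees

A node is a *box* $X_1\times\dots\times X_n$, where $X_i$ is a nonempty set of plans of segment $i$. A relaxation minimizes expected cost over distributions $z_i$ on $X_i$.

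- The *plain* relaxation requires the mean decisions to satisfy the coupling rows. This is the usual set partitioning relaxation.
- The *convexified* relaxation requires, for every $s$, that the laws of $x_{1s},\dots,x_{ns}$ be the marginals of some distribution on $\mathcal A_s$.

The convexified bound is at least the plain bound, for every linear description of the sets $\mathcal A_s$. An infeasible relaxation has bound $+\infty$.

In a *segment-wise tree*, the root contains all plans and each internal node partitions one factor $X_i$ arbitrarily. The tree *certifies* $v$ if every leaf has bound at least $v$. It *solves* the instance if it certifies OPT. We define $\mathcal T(n,S,W)$ as the maximum, over instances of width at most $W$, of the fewest leaves in a segment-wise tree that solves the instance under the convexified relaxation.

A tree *branches on decisions* if every split depends on a single $x_{is}$. The bi-partite and tri-partite disjunctions are of this kind.

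Let $\sigma(\theta)=1/(1+e^{-\theta})$. Consider two regions and $S$ equal periods on $[0,1]$, with
$$
\frac{dI_i}{dt}=12(1-x_{is})I_i(1-I_i),\qquad I_i(0)=\sigma(-6),\qquad x_{is}\in\{0,1\},\qquad x_{1s}+x_{2s}\le1 .
$$
The cost is $I_1(1)+I_2(1)$, and the width is $S$.

**Proposition 1.** *Under either relaxation, every tree that solves this instance by branching on decisions has at least $2^{S-2}$ leaves. Some segment-wise tree solves it with at most $2(S+1)$ leaves.*

All proofs are in the appendices.

## 4. The method: branching on states

### 4.1. A bisection scheme

A joint state at epoch $s$ is *reachable* if some joint decisions in $\mathcal A_1,\dots,\mathcal A_{s-1}$ lead to it. A step from a reachable joint state to an unreachable one must violate the coupling, and bisection locates such a step. Each round fixes the states of $n-1$ segments and asks the last segment one binary question.

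**Proposition 2.** *Every instance of width at most $W$ is solved, under the convexified relaxation, by a segment-wise tree with at most $(2W^{n-1})^d$ leaves. Under the plain relaxation, $D^n$ times as many leaves suffice.*

Each split deletes states or decisions from one dynamic program, so pricing keeps its form. The construction uses the reachable sets. It bounds the smallest tree and is not meant to outperform the joint dynamic program.

### 4.2. A joint-state disjunction

Let $\pi_{is}(a_i)$ be the probability under $z_i$ that segment $i$ is in state $a_i$ at epoch $s$. Every integral solution satisfies
$$
\sum_{i=1}^n\pi_{is}(a_i)\le n-1\qquad\text{or}\qquad\sum_{i=1}^n\pi_{is}(a_i)=n. \tag{1}
$$
The left branch adds a master row and is not a box. Its dual price is a charge for visiting a state, so pricing remains separable.

**Proposition 3.** *If disjunctions (1) are also allowed, every instance of width at most $W$ is solved with at most $SW^{2n}$ leaves under the convexified relaxation. Under the plain relaxation, $D^n$ times as many leaves suffice.*

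The proof follows the simulation of cutting planes by branching in Beame et al. (2018).

## 5. Worst-case results

### 5.1. Contagion instances that encode paths

Fix an integer $q$. Let each decision be an *arc* $(a,b)\in[q]^2$, and let each period last three time units. Each segment follows
$$
\frac{dI}{dt}=\kappa(t)\,I(1-I),\qquad I(0)=\sigma(-2+\eta),\qquad \eta=\frac1{2qS}.
$$
Under decision $(a,b)$, the contact rate $\kappa$ equals $\eta(q-a)$, then $0$, then $\eta b$ on the three units of the period.

The log-odds $\theta=\sigma^{-1}(I)$ satisfy $d\theta/dt=\kappa$. During the middle unit of period $s$, they equal $\theta_s^*+\eta\delta_s$, where
$$
\theta_s^*=-2+\eta qs,\qquad \delta_s=\sum_{r\le s}(b_{r-1}-a_r),\qquad b_0=1 .
$$
We charge the running cost $\min\{1,|\theta-\theta_s^*|/\eta\}$ during that unit, and nothing else. A plan's cost is then the number of epochs with $\delta_s\ne0$. It is zero exactly when the arcs form a *path*, meaning $a_s=b_{s-1}$ for all $s$.

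At each epoch, $(\theta+2)/\eta\in[2qS]$ and the accrued cost lies in $\{0,\dots,S-1\}$. The width is therefore at most $2qS^2$.

We now add the coupling. Put $\ell=S-1$. Take sign functions $\chi_1,\dots,\chi_\ell:[q]^n\to\{\pm1\}$, none of them constant, and set $\chi_0\equiv1$ and $\chi_S\equiv-1$. The decision sets are $\{1\}\times[q]$ at epoch $1$, $[q]\times\{1\}$ at epoch $S$, and $[q]^2$ in between. At epoch $s$, a joint decision with tails $a\in[q]^n$ and heads $b\in[q]^n$ is *forbidden* when
$$
\chi_{s-1}(a)=1\quad\text{and}\quad\chi_s(b)=-1 .
$$
With decisions written as indicator vectors, each prohibition is a row stating that $n$ indicators sum to at most $n-1$. Every $\mathcal A_s$ is nonempty because the functions $\chi_1,\dots,\chi_\ell$ take both signs.

A tuple of paths is an array $w\in\Omega=([q]^\ell)^n$. Row $w_i$ lists the first $\ell$ heads of segment $i$, and $w^j\in[q]^n$ denotes column $j$. The signs along any array start at $1$ and end at $-1$, so some joint decision is forbidden. Hence $\mathrm{OPT}\ge1$.

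### 5.2. A partition bound

A *threshold set* has the form $\{a\in[q]^n:\sum_i\psi_i(a_i)>0\}$ for real functions $\psi_i$.

Call a box $R\subseteq\Omega$ *refuted* if there are threshold sets $H_j^+\subseteq\chi_j^{-1}(1)$ and $H_j^-\subseteq\chi_j^{-1}(-1)$, for $j\in[\ell]$, such that every $w\in R$ has an epoch $s$ with
$$
\big(s=1\text{ or }w^{s-1}\in H^+_{s-1}\big)\quad\text{and}\quad\big(s=S\text{ or }w^s\in H_s^-\big). \tag{2}
$$
The epoch may depend on $w$. Sub-boxes of refuted boxes are refuted.

**Lemma 1.** *A box in $\Omega$ whose convexified relaxation is infeasible is refuted.*

**Theorem 1.** *Let $q\ge(nS)^{400}$. There are non-constant $\chi_1,\dots,\chi_\ell$ for which every partition of $\Omega$ into refuted boxes has at least*
$$
\left(\frac{q^{n-1}}{(nS)^{70n}\ln q}\right)^{d}
$$
*parts.*

The proof compares the uniform measure with the $S$ sign patterns that change sign exactly once. Roughly, a box behaves like a mixture of partial assignments of signs. In a refuted box, each assignment agrees with at most one of these patterns. Since $2^{d-1}<S$, counting forces some assignments to fix $d$ signs. The main work is to show that each fixed sign costs a factor of about $q^{n-1}$ in volume, however the box correlates its columns.

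### 5.3. The exact exponent

**Theorem 2.** *Let $W\ge(nS)^{402}$. Then*
$$
\left(\frac{W^{n-1}}{(nS)^{72n}\ln W}\right)^{d}\le\mathcal T(n,S,W)\le\left(2W^{n-1}\right)^d .
$$
*The lower bound holds on an instance of Section 5.1 with $D\le W^2$ and $\mathrm{OPT}\ge1$. It applies, under either relaxation, to every segment-wise tree that certifies a positive value. In particular, for fixed $n$ and $S$,*
$$
\lim_{W\to\infty}\frac{\ln\mathcal T(n,S,W)}{\ln W}=(n-1)\lceil\log_2S\rceil .
$$

No relative optimality tolerance below 100% helps on these instances. Spreading the coupling rows over time gives a bound for a single budget.

**Corollary 1.** *For infinitely many $S$, there is a two-region susceptible-infected instance with one unit of a shared resource per epoch, no other coupling, $D\le S$ and width at most $S^3$, on which every segment-wise tree that solves it has $S^{\Omega(\log S)}$ leaves, under either relaxation.*

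The joint dynamic program solves these instances with polynomially many transitions.

**Remark (linear costs).** The leaf counts use only that costs are nonnegative and vanish exactly on paths. This also holds if we charge $I$ during the middle units and add the affine decision cost $-\sum_s[\sigma(\theta_s^*)+\sigma'(\theta_s^*)\eta\delta_s]$. Indeed, $\theta$ stays in $[-2,-1]$, where $\sigma$ is strictly convex. The bound in terms of $q$ therefore holds for costs linear in infections. Accrued cost then takes more values, so we do not claim sharpness in terms of width for this variant.

## 6. Conclusion

This paper measured how far better branching can improve branch-and-price for coupled dynamical systems. Branching on states can save an exponential factor over tri-partite branching. With convexified coupling and no auxiliary variables, it attains the exponent $(n-1)\lceil\log_2S\rceil$, and no segment-wise rule does better in the worst case. Disjunctions that span several segments remove the logarithm.

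Two questions remain open. We have not determined the exact exponent with a single budget per epoch, or with boundedly many decisions. We also do not know whether superpolynomial trees are unavoidable for contagion models with constant parameters.

## Appendix A. Technical details

### A.1. Proof of Proposition 1

A region treated in $k$ periods costs $\phi(k)=\sigma(6-12k/S)$. This function decreases and satisfies $\phi(k)+\phi(S-k)=1$, so $\mathrm{OPT}=1$.

Let $\Delta_k=\phi(k-1)-2\phi(k)+\phi(k+1)$. Since $\sigma(\theta)=(1+\tanh(\theta/2))/2$, the identity
$$
\tanh(c+h)+\tanh(c-h)=\frac{2\sinh2c}{\cosh2c+\cosh2h}
$$
shows that $\Delta_k=0$ only if $k=S/2$.

Consider the $2^S$ allocations with $x_{2s}=1-x_{1s}$. Those in a given leaf form a subcube. If its dimension is at least three, it has a two-dimensional face on which region 1 receives totals $k-1,k,k,k+1$, with $k\ne S/2$.

Let region 1 mix its plans on one diagonal of this face equally, and let region 2 mix its plans on the other diagonal equally. In each of the two free periods, each region is treated with probability $1/2$. Both relaxations are therefore satisfied. The two ways of assigning the diagonals cost $1+\Delta_k/2$ and $1-\Delta_k/2$, so the leaf's bound is below $1$. Each leaf of a solving tree thus contains at most four of the $2^S$ allocations.

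For the second claim, split region 1 by its total $k$. Then split region 2 by whether its total exceeds $S-k$. If it does, summing the budget rows shows infeasibility. Otherwise every pair of plans costs at least $1$. ∎

### A.2. Proof of Proposition 2

Call a tuple of plans *good at $s\le S$* if its joint state at epoch $s$ is reachable. Every tuple is good at $1$. By convention, none is good at $S+1$.

*Claim.* If every tuple in a box is good at $u$ and none is good at $u+1$, then its convexified bound is at least OPT.

Take a feasible solution $(z_i)$. Draw a joint decision from the associated distribution on $\mathcal A_u$. Then draw each plan from $z_i$, conditionally on its decision at $u$. The resulting tuple lies in the box, and plan $i$ has law $z_i$. Its joint state at $u$ is reachable and its joint decision at $u$ is allowed.

If $u<S$, the tuple is good at $u+1$, which is a contradiction. If $u=S$, it costs the same as a feasible solution, so the expected cost is at least OPT. This proves the claim.

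We build the tree while maintaining $u<v$ such that all tuples in the node are good at $u$ and none is good at $v$. Start with $(u,v)=(1,S+1)$. If $v-u\ge2$, put $s=\lfloor(u+v)/2\rfloor$. Split $X_1,\dots,X_{n-1}$ by their states at $s$. Then split $X_n$ by whether its state completes a reachable joint state.

This creates at most $2W^{n-1}$ nodes, and in each of them $s$ replaces $u$ or $v$. After at most $d$ rounds, $v=u+1$ and the claim applies.

For the plain relaxation, split each leaf further by all $n$ decisions at $u$. Feasibility then forces this fixed joint decision into $\mathcal A_u$, and the same argument applies. ∎

### A.3. Proof of Proposition 3

For $s=2,\dots,S$ in order, apply (1) to each unreachable joint state at $s$, always continuing in the left child.

In each right child, all plans pass through the specified states. Split this child by the joint state at $s-1$, which gives at most $W^n$ leaves. If that joint state is unreachable, an earlier row makes the leaf infeasible. If it is reachable, the claim of A.2 applies.

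Finally, split the last left child by the joint state at $S$, and argue in the same way. The total is at most $(S-1)W^{2n}+W^n\le SW^{2n}$. The plain relaxation is handled as in A.2. ∎

### A.4. Proof of Lemma 1

Encode decisions by indicator vectors. Infeasibility means that the convex hull of the box is disjoint from $\prod_s\operatorname{conv}\mathcal A_s$. Strict separation gives functions $\lambda_{is}:\mathcal F_{is}\to\mathbb R$ such that every tuple in the box satisfies
$$
\sum_s\sum_i\lambda_{is}(x_{is})>\sum_s\max_{e\in\mathcal A_s}\sum_i\lambda_{is}(e_i).
$$
Shift each $\lambda_{1s}$ by a constant so that each maximum is zero. Then every joint decision with $\sum_i\lambda_{is}(x_{is})>0$ is forbidden, and every tuple in the box uses such a decision at some epoch $s$. Define
$$
H_j^+=\Big\{a:\sum_i\max_{b'}\lambda_{i,j+1}(a_i,b')>0\Big\},\qquad H_j^-=\Big\{b:\sum_i\max_{a'}\lambda_{ij}(a',b_i)>0\Big\},
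$$
where the maxima range over available arcs. Each element of $H_j^+$ is the tail vector of a forbidden decision, so it has sign $1$. Likewise, each element of $H_j^-$ has sign $-1$. The epoch $s$ above satisfies (2). ∎

### A.5. Proof of Theorem 2

The upper bound is Proposition 2. For the lower bound, put
$$
q=\lfloor W/(2S^2)\rfloor\ge W/(nS)^2\ge(nS)^{400},
$$
and take the signs from Theorem 1. The instance has width at most $2qS^2\le W$.

Consider a tree that certifies a positive value under either relaxation. Every leaf has a positive convexified bound. Paths cost zero, so the leaf's intersection with $\Omega$ is either empty or a box with an infeasible convexified relaxation. By Lemma 1, the nonempty intersections partition $\Omega$ into refuted boxes. Theorem 1 and the inequality $q^{n-1}\ge W^{n-1}/(nS)^{2n}$ give the result. ∎

### A.6. Proof of Corollary 1

Start from the instance of Theorem 1 with $n=2$, horizon $S_0$ and $q=(2S_0)^{400}$. Its partition bound is at least $q^{(\log_2S_0)/2}$.

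Apply the dynamics of Section 5.1 to the node set $[q]^2$, numbered so that $(1,1)$ comes first. Replace each original epoch $s$ by the following epochs.

- One uncoupled epoch has arcs $(c,a)\to(a,b)$, for $c\in[q]$ and $(a,b)\in\mathcal F_{is}$.
- For each forbidden pair $(e_1,e_2)$, one epoch has arcs $e\to e$, for $e\in\mathcal F_{is}$. Region $i$ consumes the single unit of resource exactly when $e=e_i$.

This uses at most $S_0(q^4+1)$ epochs. Pad to $S=q^5$ with uncoupled epochs whose arcs are $e\to e$. Then $D\le q^3\le S$, and the width is at most $2q^2S^2\le S^3$. The new instance is feasible, its tuples of paths correspond bijectively to $\Omega$, and its optimum is positive.

A convexified solution on a box in $\Omega$ for the original instance is also one for the new instance. At the coupled epochs that replace $s$, use the original distribution on $\mathcal A_s$. The argument of A.5 therefore applies and gives at least $q^{(\log_2S_0)/2}=S^{\Omega(\log S)}$ leaves. ∎

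## Appendix B. Proof of Theorem 1

### B.1. Notation and standard facts

Set
$$
m=8nd,\qquad \varepsilon=\frac1{24S^34^m},\qquad \Lambda=4nS2^mq\ln q,\qquad N=\frac{4\Lambda}{\varepsilon^2}.
$$
We have $2^d\le nS$ and $nS\ge4$. The assumption $q\ge(nS)^{400}$ gives $\ln q\le q^{1/16}$. It follows that
$$
N\le(nS)^{47n}q\ln q<q^{3n/4},\qquad 4nS^2\ln q\le q^{1/8},\qquad \gamma:=(1+8q^{-1/4})^\ell-1\le\frac1{16S}. \tag{3}
$$

For $U\subseteq[\ell]$, let $w^U$ denote the columns indexed by $U$, and put $\chi_U(w)=\prod_{j\in U}\chi_j(w^j)$. For a row $y$, let $y_U$ be its restriction to $U$. The symbols $\mathbb E_R$ and $\Pr_R$ refer to a uniform element of a box $R=\prod_iX_i$. Its rows are independent.

For $w\in R$, let $p_K(w)$ be the probability that a uniform element of $R$ agrees with $w$ on the columns in $K$. Given $J\subseteq[\ell]$, let $K_{R,J}(w)$ be the set $K\subseteq J$ that maximizes $N^{|K|}p_K(w)$, with ties broken in a fixed order. If $K_{R,J}(w)=K$, then
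$$
p_K(w)\ge N^{-|K|},\qquad p_{K\cup\{j\}}(w)\le p_K(w)/N\quad\text{for all }j\in J\setminus K. \tag{4}
$$

We use three standard facts (see Vershynin 2018).

- For independent uniform signs $\xi$ and $t>0$, Hoeffding's inequality gives $\Pr[\langle v,\xi\rangle>t]\le\exp(-t^2/(2\|v\|_2^2))$.
- The unit sphere of $\mathbb R^q$ has a $1/4$-net with at most $9^q$ points. The spectral norm of a matrix $G$ is at most twice the maximum of $u^\top Gv$ over this net.
- Threshold sets are the positivity sets of a function space of dimension at most $nq$. Their VC dimension is thus at most $nq$, and by the Sauer–Shelah lemma there are at most $(q^n+1)^{nq}$ of them.

### B.2. Choice of the signs

**Lemma 2.** *There are $\chi_1,\dots,\chi_\ell$ with the following properties.*

*(a) For all $j$ and $a_3,\dots,a_n$, the $q\times q$ matrix $\chi_j(\cdot,\cdot,a_3,\dots,a_n)$ has spectral norm at most $8\sqrt q$. In particular, $\chi_j$ is not constant.*

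*(b) For every box $R$, every $J$ with $|J|\le m$, all $K,U\subseteq J$, every $j\in U\setminus K$ and every threshold set $H$,*
$$
\Big|\mathbb E_R\big[\mathbf 1\{K_{R,J}(w)=K\}\,\mathbf 1\{w^j\in H\}\,\chi_U(w)\big]\Big|\le\varepsilon .
$$

*Proof.* Choose all values of all the functions independently and uniformly. Property (a) fails with probability at most $\ell q^{n-2}81^qe^{-8q}<1/2$.

For (b), fix $j$ and condition on all the functions other than $\chi_j$. We express each expectation as an average of inner products $\langle v,\chi_j\rangle$, where $v$ ranges over a small family that does not depend on $\chi_j$.

Given $R,J,K,U,H$, condition on $w^K=b$. The rows remain independent, and row $i$ is uniform on $Y_i=\{y\in X_i:y_K=b_i\}$. For each $i$ and each symbol $c$ that occurs in position $j$ of $Y_i$, independently draw a uniform representative $\varphi_i(c)\in Y_i$ with $c$ in position $j$.

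For a possible value $a$ of $w^j$, let $\varphi(a)$ be the array with rows $\varphi_i(a_i)$. It has the law of $w$ given $w^K=b$ and $w^j=a$. The conditional expectation given $w^K=b$ therefore equals $\mathbb E_\varphi\langle v,\chi_j\rangle$, where
$$
v(a)=\frac{p_{K\cup\{j\}}(\varphi(a))}{p_K(\varphi(a))}\;\mathbf 1\{K_{R,J}(\varphi(a))=K\}\;\mathbf 1\{a\in H\}\;\chi_{U\setminus\{j\}}(\varphi(a)),
$$
and $v(a)=0$ for impossible values $a$. The ratio equals $\Pr_R[w^j=a\mid w^K=b]$, so $\|v\|_1\le1$. By (4), $\|v\|_\infty\le1/N$. Hence $\|v\|_2^2\le1/N$.

The vector $v$ is determined by $J,K,U,H$ and one record for each pair $(i,c)$. The record either says that $c$ does not occur, or lists the row $\varphi_i(c)$ and the integers
$$
\big|\{y\in X_i:y_L=\varphi_i(c)_L\}\big|\in[q^\ell],\qquad L\subseteq J .
$$
Indeed, these integers determine every $p_L(\varphi(a))$, and hence $K_{R,J}(\varphi(a))$. Over all boxes and all other choices, the number of possible vectors is at most
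$$
8^\ell\,(q^n+1)^{nq}\,\big(1+q^{\ell(2^m+1)}\big)^{nq}\le e^{\Lambda}.
$$
Each satisfies $|\langle v,\chi_j\rangle|>\varepsilon$ with probability at most $2e^{-\varepsilon^2N/2}=2e^{-2\Lambda}$. Thus (b) fails with probability at most $2\ell e^{-\Lambda}<1/2$. ∎

Fix such functions from now on. Let $\mu$ be the uniform probability measure on $\Omega$. For $s\in[S]$, put $\zeta_{sj}=1$ if $j<s$ and $\zeta_{sj}=-1$ otherwise. Define
$$
F_{s,J}(w)=\prod_{j\in J}\big(1+\zeta_{sj}\chi_j(w^j)\big)\in\{0,2^{|J|}\},\qquad \nu(A)=\sum_{s=1}^S\mathbb E_\mu\big[\mathbf 1_A\,F_{s,[\ell]}\big].
$$
Thus $\nu$ is a nonnegative measure on the arrays whose signs change exactly once.

### B.3. Reduction to few columns

A set $X$ of rows is *$J$-regular* if a uniform $y\in X$ satisfies
$$
\Pr[y_U=c\mid y_J=b]\le q^{-3|U|/4}
$$
for all $U\subseteq[\ell]\setminus J$, all $c$, and all possible $b$. A box is $J$-regular if all its factors are.

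**Lemma 3.** *If $R$ is $J$-regular, then $|\mathbb E_RF_{s,[\ell]}-\mathbb E_RF_{s,J}|\le\gamma\,\mathbb E_RF_{s,J}$ for every $s$.*

*Proof.* Condition on $w^J$ and on rows $3,\dots,n$. Let $U\subseteq[\ell]\setminus J$ be nonempty. The restrictions of rows 1 and 2 to $U$ are independent, and their laws have Euclidean norm at most $q^{-3|U|/8}$.

As a matrix indexed by these restrictions, $\chi_U$ is a Kronecker product. By Lemma 2(a), its norm is at most $(8\sqrt q)^{|U|}$. Its conditional mean is therefore at most $(8q^{-1/4})^{|U|}$ in absolute value.

Expanding the product shows that the conditional mean of $F_{s,[\ell]\setminus J}$ is within $\gamma$ of $1$. Multiply by $F_{s,J}\ge0$ and average. ∎

Since $\Omega$ is $\emptyset$-regular, (3) gives
$$
\nu(\Omega)\ge S-\tfrac1{16}. \tag{5}
$$
For any box $R$, let $\rho(R,J)$ be the fraction of all values of $w^J$ that occur in $R$. The arrays that take one of these values form a $J$-regular box containing $R$. Hence
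$$
\nu(R)\le2S\,2^{|J|}\rho(R,J). \tag{6}
$$

**Lemma 4.** *Every box is a disjoint union of at most $2(2nS)^m$ boxes, each $J$-regular for some $J$ with $|J|\le m$, and a remainder of $\nu$-measure at most $Sq^{-nd}$.*

*Proof.* We first split one set $X$ of rows, given $J$. Treat each fiber $Y=\{y\in X:y_J=b\}$ separately. While some nonempty $U\subseteq[\ell]\setminus J$ and some $c$ satisfy
$$
|\{y\in Y:y_U=c\}|>q^{-3|U|/4}|Y|,
$$
move these rows from $Y$ to a set $X^U$. Put the rows left at the end into $X^\emptyset$. This set is $J$-regular or empty.

A fiber starts with at most $q^\ell$ rows. The number of its removals with a given label $U$ is therefore at most $1+\ell q^{3|U|/4}\ln q\le Sq^{3|U|/4}\ln q$. Each removal contributes one value of $y_{J\cup U}$.

Now split a pair $(R,J)$ as follows, discarding empty sets. Output the $J$-regular box $\prod_iX_i^\emptyset$. For each $i$ and each nonempty $U$, create the child
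$$
\big(X_1^\emptyset\times\dots\times X_{i-1}^\emptyset\times X_i^U\times X_{i+1}\times\dots\times X_n,\ \ J\cup U\big).
$$
These boxes partition $R$. Start with $J=\emptyset$, and recurse on children with $|J|\le m$. The children with $|J|>m$ form the remainder.

A pair with $|J|=k$ is determined by listing its $k$ columns in order of addition. Each column is tagged either with a segment, if it starts a new set $U$, or as a continuation. There are thus at most $((n+1)\ell)^k\le(2nS)^k$ such pairs. Summing over $k\le m$ bounds the number of output boxes.

Passing to a child multiplies $\rho$ by at most $Sq^{-|U|/4}\ln q$. Every pair therefore has $\rho\le(Sq^{-1/4}\ln q)^{|J|}$. By (6) and (3), the remainder has $\nu$-measure at most
$$
2S\sum_{k>m}\big(4nS^2q^{-1/4}\ln q\big)^k\le2S\sum_{k>m}q^{-k/8}\le Sq^{-m/8}=Sq^{-nd}. \qquad ∎
$$

### B.4. The measure of a refuted box

**Lemma 5.** *If $R$ is refuted and $J$-regular with $|J|\le m$, then*
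$$
\nu(R)\le\big(S-\tfrac12\big)\mu(R)+2S4^m(N/q^n)^d .
$$

*Proof.* Write $K(w)=K_{R,J}(w)$. By Lemma 3,
$$
\nu(R)\le(1+\gamma)\,\mu(R)\sum_s\mathbb E_RF_{s,J}. \tag{7}
$$

*Step 1: arrays with $|K(w)|\ge d$.* By (4), $w^K$ takes at most $N^{|K|}$ values among the arrays with $K(w)=K$. These arrays have $\mu$-measure at most $(N/q^n)^{|K|}$. Since $N<q^n$, the arrays with $|K(w)|\ge d$ have total measure at most $2^m(N/q^n)^d$. As $\sum_sF_{s,J}\le S2^m$, they contribute at most $2S4^m(N/q^n)^d$ to (7).

*Step 2: replacing $J$ by $K(w)$.* For $K\subseteq J$, the difference $F_{s,J}-F_{s,K}$ is a signed sum of at most $2^m$ functions $\chi_U$, with $U\subseteq J$ and $U\not\subseteq K$. Apply Lemma 2(b) with $H=[q]^n$, and sum over $s$, $U$ and the sets $K$ with $|K|<d$. This gives
$$
\sum_s\mathbb E_R\big[\mathbf 1\{|K(w)|<d\}F_{s,J}\big]\le\mathbb E_R\Big[\mathbf 1\{|K(w)|<d\}\sum_sF_{s,K(w)}(w)\Big]+S4^m\varepsilon. \tag{8}
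$$

*Step 3: the witness in (2) usually lies in $K(w)$.* Let $\mathcal E$ be the event that $w^j\in H_j^+\cup H_j^-$ for some $j\in[\ell]\setminus K(w)$. Let $H$ be either of these two sets. The function $\chi_j$ is constant on $H$.

- If $j\in J$, Lemma 2(b) with $U=\{j\}$ gives $\Pr_R[K(w)=K,\ w^j\in H]\le\varepsilon$ for each $K\not\ni j$.
- If $j\notin J$, regularity and (3) give $p_{\{j\}}(w)\le q^{-3n/4}<1/N$. Thus $K_{R,\{j\}}$ is always empty. Lemma 2(b), with $\{j\}$ in place of $J$, gives $\Pr_R[w^j\in H]\le\varepsilon$.

Hence $\Pr_R[\mathcal E]\le2S2^m\varepsilon$.

*Step 4: counting patterns.* Let $w\notin\mathcal E$, and let $s_0$ satisfy (2). Then $\{s_0-1,s_0\}\cap[\ell]\subseteq K(w)$. For $s<s_0$, the factor of column $s_0-1$ in $F_{s,K(w)}(w)$ vanishes. For $s>s_0$, the factor of column $s_0$ vanishes. If also $|K(w)|<d$, then
$$
\sum_sF_{s,K(w)}(w)\le2^{d-1}\le S-1 .
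$$
For $w\in\mathcal E$ with $|K(w)|<d$, this sum is at most $S^2$. The right side of (8) is therefore at most
$$
S-1+2S^32^m\varepsilon+S4^m\varepsilon\le S-\tfrac78 .
$$
Finally, $(1+\gamma)(S-\frac78)\le S-\frac12$. Combining this with Step 1 in (7) proves the lemma. ∎

### B.5. Completion of the proof

Suppose that $L$ refuted boxes partition $\Omega$. Decompose each one by Lemma 4, and apply Lemma 5 to the regular pieces. These pieces are refuted and pairwise disjoint, so their $\mu$-measures sum to at most $1$. By (5),
$$
S-\tfrac1{16}\le S-\tfrac12+L\Big[4S(8nS)^m(N/q^n)^d+Sq^{-nd}\Big].
$$
The bracket is at most $5S(8nS)^m(N/q^n)^d$. Hence
$$
L\ge\frac{(q^n/N)^d}{12S\,(8nS)^m}.
$$
Since $nS\ge4$, we have $(8nS)^m\le(nS)^{20nd}$ and $12S\le(nS)^{3nd}$. With the bound on $N$ in (3), we conclude that
$$
L\ge\left(\frac{q^{n-1}}{(nS)^{70n}\ln q}\right)^d. \qquad ∎
$$
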